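# The worst-case stability of Calderón–Zygmund decompositions of incomplete matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ankenman and Leeb showed that a matrix of small mixed Besov norm, relative to trees on its rows and columns, is a mixed Hölder matrix plus a matrix of small support. Their Haar decomposition selects an exceptional set and then applies a linear contraction. We determine how much of this stability survives when only some entries are observed.

Let $\theta=|1/2-1/p|$. For matrices with at most $N$ rows and columns and balanced trees, every pattern of observations admits a linear extension operator of norm $O(N^\theta)$ in the mixed Besov space with parameters $\alpha>0$ and $1\le p\le\infty$. For $\alpha>1/p$, we show that the exponent $\theta$ cannot be lowered, even by a nonlinear method that discards any fixed fraction less than one of the observations and is Lipschitz only on some set of inputs of positive measure. For mixed Hölder matrices the worst-case loss is thus $N^{1/2-o(1)}$. The extremal trees carry nonuniform measures. For counting measure and $p\ne2$ we obtain a positive exponent, which approaches $\theta$ as $\alpha$ grows. We also construct, for each Hölder exponent in $(0,1]$, a measure on the square such that no positive-measure subset of its support admits bounded linear mixed Hölder extension.

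*MSC:* 42C40, 46E35, 26B35, 46B07

*Keywords:* Mixed Hölder, Tree metric, Besov space, Calderón–Zygmund decomposition, Missing data, Expander code

## 1. Introduction

This paper studies decompositions $\varphi=g+b$ of a matrix that is known only on a set $G$ of entries. The good part $g$ is to be a complete matrix with mixed smoothness. The bad part $b$ is defined on $G$, and must vanish on a prescribed fraction of it. We ask how stably $g$ can depend on $\varphi$.

Sections 1.1–1.3 review the background, and Section 1.4 describes our results.

### 1.1. Decompositions on products of trees

Gavish and Coifman [2] proved a Calderón–Zygmund decomposition for matrices whose rows and columns carry partition trees. Ankenman and Leeb [1] extended it to a scale of mixed Besov spaces. In Theorem 6 of [1], the data determine a set $E_\lambda$, and $g$ is obtained by deleting the Haar terms supported in that set. The inputs therefore fall into finitely many classes, on each of which $g$ is a linear function of the data and no Haar coefficient increases.

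These results require every entry of the matrix. Questionnaires and similar arrays usually have missing entries, so it is natural to seek a construction of the same kind for an arbitrary set $G$.

The existence of a good $g$ is not in doubt, since one can take an extension of least norm. What is at issue is whether $g$ can be produced by uniformly bounded linear formulas, or more generally by a rule that does not amplify perturbations of the data.

### 1.2. Linear extension

When $b$ is required to vanish, this is a form of Whitney's linear extension problem. For isotropic smoothness, the answer is positive in great generality. Bounded linear extension operators from arbitrary sets were constructed by Fefferman for $C^m$ [3], and by Fefferman, Israel and Luli for Sobolev spaces with $p$ greater than the dimension [4]. Yang, Yuan and Zhao [5] recently treated second-order Sobolev spaces in the plane for $1<p<2$, and extension from the leaves of a single weighted tree for $1<p<\infty$. Linear extension can fail in limiting trace problems; see [6].

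A Calderón–Zygmund decomposition has much more freedom than an extension operator, because it may throw away the entries that cause difficulty. A lower bound must therefore find an obstruction inside every large subset of $G$. We are not aware of earlier bounds of this kind for mixed smoothness.

### 1.3. Projections and expander codes

By duality, extension operators correspond to projections onto subspaces of $\ell_q$. Lewis [7] proved that an $m$-dimensional subspace is the range of a projection of norm at most $m^{|1/2-1/q|}$. For an $N\times N$ matrix, this gives the bound $N^{2\theta}$.

Badly complemented subspaces include Kashin's almost Euclidean subspaces of $\ell_1$ [8]. Guruswami, Lee and Razborov [9], and Guruswami, Lee and Wigderson [10], obtained subspaces of low distortion from Tanner's graph codes [11]. We use their method of proving that the vectors in such a code are spread over many coordinates. Our task is to realize a code of rate close to one on a product of two trees, with the observed entries as its coordinates and rectangles as its parity checks.

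### 1.4. Contributions

In Section 2 we define $\Lambda_\eta(G)$, the best Lipschitz constant of a decomposition that retains a fraction $\eta$ of the observations. The Lipschitz condition is imposed only on some set of inputs of positive measure. Lower bounds for $\Lambda_\eta(G)$ therefore apply to discontinuous constructions such as thresholding and stopping times.

In Section 3 we prove $\Lambda_1(G)\le CN^\theta$ for all balanced trees and all $G$ (Theorem 1). This halves the exponent given by Lewis's theorem.

Section 4 contains the main result, Theorem 2. If $\alpha>1/p$ and $p\neq2$, then for every $\eta>0$ and $\varepsilon>0$ there are balanced trees and sets $G$ with $\Lambda_\eta(G)\ge N^{\theta-\varepsilon}$. In the worst case, then, retaining one percent of the observations costs the same power of $N$ as retaining all of them. The theorem also gives a polynomial lower bound, with a smaller exponent, for counting measure.

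In Section 5 we transfer the construction to the mixed Hölder class on the unit square (Theorem 3). Appendix A contains the estimates for the code.

## 2. Preliminaries

Let $X$ and $Y$ be finite probability spaces. We write $|S|$ for the measure of a set and $\#S$ for its cardinality. Logarithms are to base 2, and $C$ denotes a constant that may change between occurrences. Throughout, $\alpha>0$, $1\le p\le\infty$, and

$$\frac1p+\frac1q=1,\qquad s=\alpha-\frac1p,\qquad \theta=\Big|\frac12-\frac1p\Big|.$$

### 2.1. Trees and Besov norms

A partition tree on $X$ is a family $\mathcal T_X$ of nonempty subsets, called folders, which contains $X$ and the singletons, and in which any two sets are nested or disjoint. As in [1], the trees on $X$ and $Y$ are balanced: the ratio of the measure of a folder to that of its parent lies in a fixed interval $[B_L,B_U]\subset(0,1)$. A rectangle is a product $R=I\times J$ of folders.

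For a matrix $f$, put

$$\|f\|=\min\Big\{\big\|(a_R|R|^{-s})_R\big\|_p:\ f=\sum_R a_R\chi_R\Big\}.\tag{1}$$

This is the atomic Besov norm (94) of [1], with the rectangles $I\times Y$ and $X\times J$ also counted. For $p=\infty$ it is equivalent to $|\int f|$ plus the mixed Hölder$(\alpha)$ norm, by formula (90), Lemmas 4 and 7, and Proposition 1 of [1].

Signed measures act on matrices by $\langle\mu,f\rangle=\sum_z\mu(z)f(z)$. The dual of (1) is

$$\|\mu\|_*=\big\|(|R|^s\mu(R))_R\big\|_q.\tag{2}$$

We identify measures supported on $G$ with vectors in $\mathbb R^G$. All $\ell_q$ norms are unnormalized.

### 2.2. Stable decompositions

For a nonempty $G\subset X\times Y$ and $\varphi\in\mathbb R^G$, let

$$\|\varphi\|_G=\min\{\|f\|:f|_G=\varphi\}.$$

A *scheme retaining the fraction $\eta$* assigns to each $\varphi$ a matrix $g_\varphi$ that agrees with $\varphi$ on at least $\eta\,\#G$ entries of $G$. These entries may depend on $\varphi$. The scheme is *$K$-stable* if there is a set $\mathcal U\subset\mathbb R^G$ of positive outer Lebesgue measure such that

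$$\|g_\varphi-g_\psi\|\le K\|\varphi-\psi\|_G\qquad(\varphi,\psi\in\mathcal U).\tag{3}$$

Let $\Lambda_\eta(G)$ be the infimum of $K$ over all such schemes. It is nondecreasing in $\eta$. A scheme that selects, by any rule, among countably many linear maps of norm at most $K$ is $K$-stable.

The next lemma uses the classical device of differentiating a Lipschitz map; compare Lindenstrauss [12].

**Lemma 1.** *If $\Lambda_\eta(G)<K$, there are a set $G'\subset G$ with $\#G'\ge\eta\,\#G$ and a linear map $P$, from measures on $X\times Y$ to measures on $G$, such that*

$$\|P\mu\|_*\le K\|\mu\|_*\ \text{ for all }\mu,\qquad P\mu=\mu\ \text{ for }\mu\text{ supported on }G'.\tag{4}$$

*Conversely, the existence of such $G'$ and $P$ implies $\Lambda_\eta(G)\le K$, by means of a linear scheme.*

**Proof.** Take a scheme satisfying (3). Since $G$ has finitely many subsets, we may shrink $\mathcal U$ so that one set $G'$ is retained throughout $\mathcal U$. Extend the map $\varphi\mapsto g_\varphi$ from $\mathcal U$ to a Lipschitz map on $\mathbb R^G$, one coordinate at a time. By continuity, (3) and the agreement on $G'$ persist on the closure $\overline{\mathcal U}$.

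By the theorems of Lebesgue and Rademacher, the extension has a derivative $T$ at some density point $\varphi_0$ of $\overline{\mathcal U}$. For every $\psi$, the set $\overline{\mathcal U}$ contains points $\varphi_0+t\psi+o(t)$ as $t\to0$. Hence $\|T\psi\|\le K\|\psi\|_G$, and $T\psi=\psi$ on $G'$. The transpose of $T$ satisfies (4).

Conversely, the transpose of a map satisfying (4) is a $K$-stable linear scheme that retains $G'$. □

## 3. The upper bound

**Theorem 1.** *Let $\alpha>0$ and $1\le p\le\infty$. There is a constant $C=C(B_L)$ such that, whenever $\#X,\#Y\le N$, every nonempty $G\subset X\times Y$ has a linear extension operator of norm at most $CN^\theta$. In particular, $\Lambda_\eta(G)\le CN^\theta$ for $0<\eta\le1$.*

The proof averages weighted orthogonal projections. For flows in graphs, and the exponents $1$ and $\infty$, this method is due to Goranci, Henzinger, Räcke, Sachdeva and Sricharan [13], building on Schild, Rao and Srivastava [14]. We first give a version for general subspaces and exponents. Write $|\Pi|$ for the matrix of absolute values of the entries of $\Pi$.

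**Lemma 2.** *Let $V\subset\mathbb R^n$ be a nonzero subspace. Suppose that for every positive diagonal matrix $S$, the orthogonal projection $\Pi_S$ onto $SV$ satisfies $\||\Pi_S|\|_{2\to2}\le B$. Then some projection onto $V$ has norm at most $B^{2\theta}$ on $\ell_q$.*

**Proof.** Let $\Omega$ be a finite probability space. On $\ell_2(L_q(\Omega))$, the matrix $\Pi_S$ has norm at most $1$ when $q=2$. By the triangle inequality, it has norm at most $B$ when $q=1$ or $q=\infty$. The Riesz–Thorin theorem for mixed norms [15] gives the bound $B^{2\theta}$ for all $q$.

Let $(\xi,\zeta)$ be a random pair on $\Omega$ with $\|\xi\|_q\le1$ and $\|\zeta\|_p\le1$. For $\delta>0$, put

$$\lambda_i=\|\xi_i\|_{L_q(\Omega)}+\delta,\qquad \lambda_i'=\|\zeta_i\|_{L_p(\Omega)}+\delta,\qquad S_{ii}=(\lambda_i'/\lambda_i)^{1/2}.$$

Then $P=S^{-1}\Pi_SS$ is a projection onto $V$, and

$$\mathbb E\langle P\xi,\zeta\rangle\le B^{2\theta}\|S\xi\|_{\ell_2(L_q)}\|S^{-1}\zeta\|_{\ell_2(L_p)}\le B^{2\theta}\sum_i\lambda_i\lambda_i'.$$

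By Hölder's inequality, the last sum has limit at most $1$ as $\delta\to0$. Thus $\inf_P\mathbb E\langle P\xi,\zeta\rangle\le B^{2\theta}$ for every such random pair.

The matrices $\mathbb E(\xi\otimes\zeta)$ form a compact convex set, and the projections onto $V$ form a closed convex set. The minimax theorem gives $\inf_P\|P\|_{q\to q}\le B^{2\theta}$. The infimum is attained because the dimension is finite. □

**Proof of Theorem 1.** The map $\mu\mapsto(|R|^s\mu(R))_R$ embeds the measures isometrically in $\ell_q(\mathcal T_X\times\mathcal T_Y)$. Let $V$ be the image of the measures on $G$. A projection onto $V$ induces a map satisfying (4) with $G'=G$. It therefore suffices to verify the hypothesis of Lemma 2 with $B=C\sqrt N$. We do so by nested dissection [16].

An array $\xi(R)$ equals $\mu(R)$ for a measure $\mu$ on $G$ exactly when it satisfies the following relations:

1. $\xi(I\times J)=\sum_{\tilde I}\xi(\tilde I\times J)$, summed over the children of a non-singleton $I$;
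2. the corresponding relations in $J$;
3. $\xi(\{x\}\times\{y\})=0$ for $(x,y)\notin G$.

Hence $(SV)^\perp$ is spanned by one vector for each relation. The supports of these vectors do not depend on the weights.

View each tree as a graph. It has fewer than $2N$ vertices, and degree at most $d=1+1/B_L$. A subtree with $k\ge2$ vertices can be split, by deleting one edge, into parts with at most $\rho k$ vertices, where $\rho=1-1/(2d)$. To do this, detach the largest branch at a centroid.

Start with the block $\mathcal T_X\times\mathcal T_Y$. Split a block $\mathcal A\times\mathcal B$ into at most four blocks by deleting such an edge from each factor that has more than one vertex. Stop at the first level $k_0$ with $2N\rho^{k_0}<2$. At that level, all blocks are single coordinates.

Let $U(\mathcal C)$ be the span of the relation vectors supported in a block $\mathcal C$. Let $\Pi_{\mathcal C}$ project orthogonally onto the complement, within $U(\mathcal C)$, of the spaces belonging to its sub-blocks. Then

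$$\mathrm{Id}-\Pi_S=\sum_{\mathcal C}\Pi_{\mathcal C}.$$

Suppose a relation of the first kind is supported in $\mathcal A\times\mathcal B$ but in none of its sub-blocks. Its folder $I$ must be the upper endpoint of the deleted edge, so there are at most $\#\mathcal B$ such relations. Likewise there are at most $\#\mathcal A$ of the second kind. Thus $\operatorname{rank}\Pi_{\mathcal C}\le4N\rho^k$ at level $k<k_0$. At level $k_0$ the rank is at most $1$.

The operator norm of $|\Pi_{\mathcal C}|$ is at most its Frobenius norm, which is $(\operatorname{rank}\Pi_{\mathcal C})^{1/2}$. Blocks of the same level are disjoint. Consequently,

$$\||\Pi_S|\|_{2\to2}\le2+\sum_{k\ge0}(4N\rho^k)^{1/2}\le C\sqrt N.\qquad\square$$

## 4. The lower bound

**Theorem 2.** *Let $1\le p\le\infty$, $p\ne2$, and $\alpha>1/p$. Fix $0<\eta\le1$ and $0<\varepsilon<\theta$.*

1. *For infinitely many $N$, there are probability spaces $X,Y$ with at most $N$ points each, binary partition trees with $B_L=B_U=1/2$, and a set $G$ of at most $N$ entries, such that*
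$$\Lambda_\eta(G)\ge N^{\theta-\varepsilon}.$$

2. *There is a constant $D=D(\eta,\varepsilon)$ with the following property. For infinitely many $N$, the product of two complete binary trees on $N$ points, with normalized counting measure, contains a set $G$ such that*
$$\Lambda_\eta(G)\ge N^{(\theta-\varepsilon)/(1+2D/s)}.$$

We take $G$ to be the edge set of a graph, equipped with a family of small subsets called lines. The graph is placed in $X\times Y$ so that the norm (2) heavily penalizes nonzero line sums. The outputs of the map $P$ in Lemma 1 then have nearly zero line sums, which forces them to be spread over most of $G$.

On the other hand, there are so few lines that $P$ must fix a subspace of proportional dimension, whichever entries are discarded. We show that these two facts are incompatible unless $P$ has large norm.

### 4.1. A code on a graph

By monotonicity, we may assume that $\eta$ is a power of 2. Fix $0<\varepsilon<1$, and put

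$$C_0=\lceil3/\varepsilon\rceil,\qquad A=1+128/\eta.$$

Choose a power of two $D\ge8C_0A^{1/\varepsilon}$, and let $\kappa=8D/\eta$. These numbers remain fixed while $\nu$ tends to infinity through powers of 2. Write $[k]=\{0,\dots,k-1\}$.

For each $a,c\in[\kappa]^D$, take a permutation $\pi_{a,c}$ of $[\nu]$. Form a bipartite graph with left vertices $(c,u)$ and right vertices $(a,v)$, where $u,v\in[\nu]$. Join these two vertices when $v=\pi_{a,c}(u)$.

Let $G$ be the edge set. Its elements are parametrized by $(a,c,u)$, and equally by $(a,c,v)$. Put

$$m=\#G=\kappa^{2D}\nu,\qquad M=\log m.$$

A *left line* is a set of $\kappa$ edges obtained by fixing $c$, $u$ and all but one coordinate of $a$. A *right line* is obtained by fixing $a$, $v$ and all but one coordinate of $c$. The total number of lines is

$$2Dm/\kappa=\eta m/4.\tag{5}$$

The following lemma is proved in Appendix A.

**Lemma 3.** *For all large $\nu$, the permutations can be chosen so that the following holds. If every line sum of $\mu\in\mathbb R^G$ has absolute value at most $\Delta$, and $S\subset G$ satisfies $\#S\le\nu^{1-\varepsilon}$, then*

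$$\|\mu\|_2^2\le Am^\varepsilon\big(\|\mu|_{G\setminus S}\|_2^2+m\Delta^2\big).$$

We fix such permutations.

**Lemma 4.** *Let $Q$ be a linear operator on $\mathbb R^G$ with $\|Q\|_{q\to q}\le K_1$. Suppose that every line sum of every column of $Q$ has absolute value at most $K_1/m$. Suppose also that $Q$ is the identity on a subspace of dimension at least $\eta m/2$. Then $K_1\ge C^{-1}m^{\theta-\varepsilon}$, where $C=C(\eta,\varepsilon)$.*

**Proof.** Let $r=\min(p,q)$, so that $\theta=1/r-1/2$. If $q\le2$, the columns of $Q$ have $\ell_r$ norm at most $K_1$. If $q\ge2$, the rows do. In both cases,

$$\sum_{z,z'}|Q_{zz'}|^r\le mK_1^r.$$

Put $k=\eta\nu^{1-\varepsilon}/4$, and call an entry large if its absolute value exceeds $K_1k^{-1/r}$. There are at most $mk$ large entries. The squares of the other entries sum to at most

$$(K_1k^{-1/r})^{2-r}\,mK_1^r=mK_1^2k^{-2\theta}.$$

At most $\eta m/4$ columns have more than $\nu^{1-\varepsilon}$ large entries. Replace these columns by zero, and call the result $Q_0$. Then $Q_0$ is the identity on a subspace of dimension at least $\eta m/4$, so its squared Frobenius norm is at least $\eta m/4$.

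Apply Lemma 3 to each remaining column, taking $S$ to be the positions of its large entries. Summing over columns gives

$$\frac{\eta m}{4}\le Am^\varepsilon\big(mK_1^2k^{-2\theta}+K_1^2\big)\le2Am^{1+\varepsilon}K_1^2k^{-2\theta}.$$

Since $k\ge C^{-1}m^{1-\varepsilon}$ and $2\theta\le1$, the result follows. □

### 4.2. Placing the code in a product of trees

To an edge we assign the row and column

$$x=(c_D,\dots,c_1,\ u,\ a_1,\dots,a_{D-1}),\qquad y=(a_D,\dots,a_1,\ v,\ c_1,\dots,c_{D-1}).\tag{6}$$

Each has $2D$ *digits*. Write the digits in binary, using $\log\nu$ bits for $u,v$ and $\log\kappa$ bits for the others. We call these the *information bits*. In front of every digit, insert

$$\ell=\lceil M/s\rceil$$

zeros. This is where we use $s>0$. The resulting strings have length

$$h=2D\ell+M-\log\kappa=O(\log m).$$

We consider two choices of the spaces.

- In the *complete model*, $X=Y=\{0,1\}^h$ with normalized counting measure. A folder of depth $i$ prescribes the first $i$ bits and has measure $2^{-i}$.
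- In the *pruned model*, each maximal folder containing no row of $G$ is collapsed to one point of the same measure, and likewise for columns. Each space then has at most $(h+1)m$ points, and $B_L=B_U=1/2$.

The arguments below apply to both models. Set

$$H=(2D+1)\ell+M,\qquad w=2^{-sH}.$$

**Lemma 5.** *The assignment (6) is injective. Every measure $\mu$ on $G$ satisfies*

$$\|\mu\|_q\le\frac{\|\mu\|_*}{w},\qquad |\mu(L)|\le\frac{\|\mu\|_*}{mw}\quad\text{for each line }L.$$

**Proof.** The string $x$ and the first digit of $y$ determine $(a,c,u)$. Each edge is therefore the only point of $G$ in a rectangle of area $2^{-h-\ell-\log\kappa}=2^{-H}$. This proves injectivity and the first inequality.

For $1\le e\le D$, prescribe the first $D+e$ digits of $x$ and the first $D-e$ digits of $y$. This fixes precisely $c$, $u$ and the coordinates of $a$ other than $a_e$. Thus every left line is the intersection of $G$ with a rectangle of area $2^{-h}$. The same holds for right lines. The second inequality follows from $2^{-sh}\ge2^{s\ell}w\ge mw$. □

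We must also control all the other rectangles. Let $t$ be the least integer with $2^t\ge4(h+1)^2/\eta$. For large $\nu$ we have $2^t\le\nu$, so that $2D\log\kappa\le M-t$.

For a rectangle $R$ meeting $G$, let $n(R)$ be the total number of information bits that it prescribes in $x$ and $y$. Call $R$ *coarse* if $n(R)\le M-t$, or if $R\cap G$ is a disjoint union of lines. Otherwise call it *fine*.

**Lemma 6.** *The measures on $G$ that vanish on all coarse rectangles form a subspace of codimension at most $\eta m/2$. Every fine rectangle satisfies*

$$|R|^s\,\#(R\cap G)\le2^{(s+1)t}w.\tag{7}$$

**Proof.** The number $n(R)$ depends only on the depths of the two sides of $R$. For a given pair of depths, at most $2^{n(R)}$ rectangles meet $G$. The number of rectangles with $n(R)\le M-t$ is therefore at most $(h+1)^2m2^{-t}\le\eta m/4$. Together with (5), this proves the first assertion.

Say that $R$ *touches* a digit if it prescribes at least one of its information bits. Suppose that $R$ touches $i$ digits of $x$ and $j$ digits of $y$. By symmetry, assume $j\le i$. Counting the inserted zeros gives

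$$|R|\le2^{-(i+j)\ell-n(R)}.\tag{8}$$

*Case $i+j\le2D$.* If $j=D$, then $i=D$ and $n(R)\le2D\log\kappa\le M-t$. If $j<D$, put $e=D-j$, so that $i\le D+e$. By (6), membership in $R$ depends only on $c$, $u$ and the coordinates of $a$ other than $a_e$. Hence $R\cap G$ is a disjoint union of left lines. In both situations $R$ is coarse.

*Case $i+j=2D+1$.* Here $j\le D$. The digits touched in $y$ are $a_D,\dots,a_{D-j+1}$. Those touched in $x$ are the coordinates of $c$, then $u$, and then $a_1,\dots,a_{D-j}$. The prescribed information bits are thus distinct bits of $(a,c,u)$. If $R$ is fine, then $\#(R\cap G)=2^{M-n(R)}\le2^t$, and (8) gives $|R|\le2^{t-H}$. This proves (7).

*Case $i+j\ge2D+2$.* If $R$ is fine, then (8) gives $|R|^s\le2^{st}2^{-s\ell}w\le2^{st}w/m$. Since $\#(R\cap G)\le m$, we again obtain (7). □

Choose a point $x_I$ in each folder $I$. Put $d_X=\delta_{x_X}$, and put $d_I=\delta_{x_I}-\delta_{x_{I'}}$ when $I$ has parent $I'$. Define $d_J$ on $Y$ in the same way, and let $d_{I\times J}=d_I\otimes d_J$. Telescoping in each variable gives

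$$\delta_z=\sum_{R\ni z}d_R,\qquad\text{and hence}\qquad \mu=\sum_R\mu(R)\,d_R.\tag{9}$$

For a measure $\mu$ on $G$, define

$$\Gamma\mu=\sum_{R\text{ fine}}\mu(R)\,d_R.$$

This measure need not be supported on $G$.

**Lemma 7.** *If $\mu$ vanishes on all coarse rectangles, then $\Gamma\mu=\mu$. For every measure $\mu$ on $G$,*

$$\|\Gamma\mu\|_*\le C(s)\,(h+1)^2\,2^{(s+1)t}\,w\,\|\mu\|_q.$$

**Proof.** The first statement follows from (9).

For $I\ne X$, the measure $d_I$ is nonzero only on folders strictly inside $I'$. At each depth, it is nonzero on at most two folders, where it takes the values $\pm1$. The measure $d_X$ is nonzero on at most one folder at each depth. Summing geometric series in (2) gives $\|d_R\|_*\le C|R|^s$.

Fix a pair of depths, and consider the fine rectangles with these depths. They are disjoint and have a common area $\sigma$. On any given rectangle, at most four of the corresponding measures $d_R$ are nonzero. Therefore

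$$\Big\|\sum_R\mu(R)d_R\Big\|_*\le C\sigma^s\big\|(\mu(R))_R\big\|_q\le C\sigma^s\max_R\#(R\cap G)\,\|\mu\|_q.$$

Apply (7), and sum over the $(h+1)^2$ pairs of depths. □

### 4.3. Proof of Theorem 2

**Proposition 1.** *Suppose $s>0$. In either model, $\Lambda_\eta(G)\ge m^{\theta-2\varepsilon}$ for all large $\nu$.*

**Proof.** Let $K>\Lambda_\eta(G)$, and take $P$ and $G'$ from Lemma 1. Put $Q=P\Gamma$ and

$$K_1=C(s)\,K\,(h+1)^2\,2^{(s+1)t}.$$

By Lemmas 5 and 7, $\|Q\|_{q\to q}\le K_1$, and the line sums of each column of $Q$ have absolute value at most $K_1/m$.

The operator $Q$ fixes every measure that is supported on $G'$ and vanishes on all coarse rectangles. By Lemma 6, these measures form a space of dimension at least $\eta m-\eta m/2$.

Lemma 4 now gives $K_1\ge C^{-1}m^{\theta-\varepsilon}$. Since $h=O(\log m)$ and $2^t=O(\log^2m)$, we have $K_1\le K(\log m)^{C}$ for large $\nu$. The result follows. □

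**Proof of Theorem 2.** Apply Proposition 1 with $\varepsilon/3$ in place of $\varepsilon$. For part 1, use the pruned model and take $N=(h+1)m=O(m\log m)$. For part 2, use the complete model, where

$$N=2^h\le4^Dm^{1+2D/s}.\qquad\square$$

The same example applies to complete matrices with a few outliers. Even when the positions of the outliers are known, one cannot in general replace them stably while leaving every other entry unchanged.

**Corollary 1.** *Let $p,\alpha,\varepsilon$ be as in Theorem 2, and let $\delta>0$. For infinitely many $N$, there are spaces and trees as in part 1 of that theorem, and a set $E\subset X\times Y$, such that $|E|\le\delta$ and $\Lambda_1(E^c)\ge N^{\theta-\varepsilon}$.*

**Proof.** Use the pruned model with $\eta=1$. Fix $j$ with $4^{-j}\le\delta$. Let $R_0$ be the rectangle in which both strings begin with $j$ zeros. For large $\nu$ we have $G\subset R_0$. Put $E=R_0\setminus G$.

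Take $P$ from Lemma 1 for the set $E^c$, and define $Q\mu=(P\Gamma\mu)|_G$. Intersect each rectangle in the proof of Lemma 5 with $R_0$. Its area decreases by a factor of at most $4^j$, and it now meets $E^c$ in exactly the original edge or line. The proof of Proposition 1 therefore applies with $K_1$ multiplied by $4^{js}$. □

## 5. Mixed Hölder functions on the square

Fix $0<\beta\le1$. For a function $\Phi$ on $[0,1]^2$, let $\|\Phi\|_W$ be the maximum of $\sup|\Phi|$, the Hölder$(\beta)$ constants of $\Phi$ in each variable separately, and

$$\sup_{x\ne x',\,y\ne y'}\frac{|\Phi(x,y)-\Phi(x',y)-\Phi(x,y')+\Phi(x',y')|}{|x-x'|^\beta\,|y-y'|^\beta}.$$

Let $W$ be the space of functions with finite norm. A *bounded linear extension operator* for a set $F$ is a linear map $T:W|_F\to W$ such that, for some $K$ and all $\Phi\in W$,

$$T(\Phi|_F)=\Phi\ \text{ on }F,\qquad \|T(\Phi|_F)\|_W\le K\|\Phi\|_W.$$

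**Theorem 3.** *For each $0<\beta\le1$, there is a Borel probability measure $\omega$ with compact support $Z\subset[0,1]^2$ such that no set $F\subset Z$ of positive outer $\omega$-measure has a bounded linear extension operator for $W$.*

We use the complete model with $p=\infty$ and $\alpha=\beta\log3$. For $x\in\{0,1\}^h$, put $\tau(x)=\sum_i2x_i3^{-i}$. A folder $I$ of depth $i$ corresponds to a closed interval $C_I$ of length $3^{-i}$ in the construction of the Cantor set, and $|I|^\alpha=3^{-i\beta}$.

**Lemma 8.** *If $\Phi\in W$, then the matrix $\Phi(\tau(x),\tau(y))$ has norm at most $9\|\Phi\|_W$. Conversely, for every matrix $f$ there is a function on $\mathbb R^2$ that is supported in $[-1,2]^2$, equals $f(x,y)$ on $C_{\{x\}}\times C_{\{y\}}$, and has mixed Hölder norm on $\mathbb R^2$ at most $C(h+1)^2\|f\|$.*

**Proof.** By (9), every matrix has the expansion $f=\sum_R\langle d_R,f\rangle\chi_R$. For the matrix of values of $\Phi$, the coefficients have absolute value at most $9|R|^\alpha\|\Phi\|_W$. This proves the first statement.

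For a folder $I$ of depth $i$, put

$$\psi_I(x)=\big(1-3^{i+1}\operatorname{dist}(x,C_I)\big)_+.$$

At a fixed depth these functions have disjoint supports, so

$$\sum_I|\psi_I(x)-\psi_I(x')|\le2\min(1,3^{i+1}|x-x'|)\le6\cdot3^{i\beta}|x-x'|^\beta.$$

Take an optimal expansion of $f$ in (1), and form $\sum a_{I\times J}\,\psi_I\otimes\psi_J$. This function has the required support and values. Each pair of depths contributes at most $C\|f\|$ to its norm. □

**Proof of Theorem 3.** We construct generations of congruent closed squares, starting from the unit square. Within each generation, the concentric threefold dilates will be disjoint.

Suppose the squares of generation $k-1$ have side $\rho$. Apply Proposition 1 with $\eta=2^{-k}$ and $\varepsilon=1/8$. Since $h=O(\log m)$, we can choose $G_k\subset\{0,1\}^h\times\{0,1\}^h$ such that

$$\Lambda_{2^{-k}}(G_k)\ge kK_0,\qquad\text{where }K_0=(h+1)^2\rho^{-2}.\tag{10}$$

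Choose $0<\sigma\le3^{-h-1}$ with $\sigma^\beta\le4^{-\alpha h}$. Identify each square of generation $k-1$ with the unit square by translation and dilation. In these coordinates, its children are the squares of side $\sigma$ with lower left corners $(\tau(x),\tau(y))$, for $(x,y)\in G_k$. Their threefold dilates are disjoint and lie within that of the parent.

Let $Z$ be the intersection of the generations. Let $\omega$ give equal mass to the squares in each generation.

Suppose that $F\subset Z$ has positive outer measure and an extension operator $T$ of norm $K$. Take $k$ so large that the outer measure of $F$ is at least $2^{-k}$. Then some square $S$ of generation $k-1$ has at least a fraction $2^{-k}$ of its children meeting $F$. Let $G'\subset G_k$ index these children.

Given $\varphi\in\mathbb R^{G_k}$, define $\tilde\varphi$ on $F$ to equal $\varphi(z)$ on the child $z$ of $S$, and zero outside $S$. Rescale the function given by Lemma 8 for an optimal extension of $\varphi$. This shows that $\tilde\varphi$ is the restriction of a function of norm at most $CK_0\|\varphi\|_{G_k}$.

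Let $g$ be the matrix of values of $T\tilde\varphi$ at the points of $S$ with coordinates $(\tau(x),\tau(y))$. It depends linearly on $\varphi$, and Lemma 8 gives

$$\|g\|\le CKK_0\|\varphi\|_{G_k}.$$

If $z\in G'$, then $T\tilde\varphi$ takes the value $\varphi(z)$ somewhere in the child $z$. Hence

$$|g(z)-\varphi(z)|\le C\sigma^\beta KK_0\|\varphi\|_{G_k}.$$

By expansion in singletons, a matrix with entries bounded by $\delta$ has norm at most $4^{\alpha h}\delta$. Resetting $g$ to equal $\varphi$ on $G'$ therefore gives a linear scheme of norm at most $CKK_0$ that retains $G'$. Comparison with (10) gives $k\le CK$, with $C$ independent of $k$. This is false for large $k$. □

## 6. Conclusion

For $\alpha>1/p$, the worst-case stability constant over balanced trees and patterns of observations has exponent exactly $|1/2-1/p|$. The exponent is the same for every fixed positive fraction of retained entries. When $p\neq2$, this rules out an analogue, for arbitrary incomplete matrices, of the construction in Theorem 6 of [1]: no choice of exceptional set, followed by a linear map that is uniformly bounded in the norm (1), can retain a fixed fraction of the data.

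Several cases are not settled here. For counting measure and a fixed $\alpha$, there is a gap between the exponents in Theorems 1 and 2. Our lower bound does not cover $\alpha\le1/p$, which includes the choice $p=\alpha=1$ in the experiments of [1]. Finally, our patterns are specially constructed, and we do not know the size of $\Lambda_\eta(G)$ when entries are observed independently at random.

## Appendix A. Estimates for the code

We prove Lemma 3 by the spread-boosting argument of [9, Theorem 4.2]. The local code is a tensor product of parity checks, and we keep track of nonzero line sums. We begin with a standard sparsity estimate.

**Lemma 9.** *For all large $\nu$, the permutations can be chosen so that any $k$ vertices, with $1\le k\le\nu^{1-\varepsilon}$, span fewer than $C_0k$ edges.*

**Proof.** Choose the permutations independently and uniformly. Put $j=C_0k$, which is at most $\nu/2$ for large $\nu$. The probability that $j$ specified pairs of vertices are all edges is at most $(2/\nu)^j$.

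There are at most $(2\kappa^D\nu)^k$ sets of $k$ vertices. Within each, the number of ways to choose $j$ pairs is at most $(ek^2/j)^j\le k^j$. The probability of failure is therefore at most

$$\sum_{k\ge1}\Big(2\kappa^D\nu\,(2\nu^{-\varepsilon})^{C_0}\Big)^k.$$

This tends to zero because $\varepsilon C_0\ge3$. □

**Lemma 10.** *Suppose that the sums of $\xi\in\mathbb R^{[\kappa]^D}$ along all axis-parallel lines have absolute value at most $\Delta$. If $S\subset[\kappa]^D$ and $\#S\le D/4$, then*

$$\|\xi|_S\|_2^2\le\frac{64}{\eta}\big(\|\xi|_{S^c}\|_2^2+\kappa^D\Delta^2\big).$$

**Proof.** Let $\mathbb E_e$ denote averaging in the $e$th coordinate. These are commuting orthogonal projections. Hence

$$\Psi=\mathrm{Id}-\prod_{e=1}^D(\mathrm{Id}-\mathbb E_e)$$

is an orthogonal projection, and

$$\|\Psi\xi\|_2^2\le\sum_e\|\mathbb E_e\xi\|_2^2\le D\kappa^D(\Delta/\kappa)^2\le\kappa^D\Delta^2.$$

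The diagonal entries of $\Psi$ equal $1-(1-1/\kappa)^D\ge D/(2\kappa)$. Its other entries have absolute value at most $1/\kappa$. By diagonal dominance, the principal submatrix indexed by $S$ has least eigenvalue at least $D/(4\kappa)=\eta/32$. Therefore

$$\frac{\eta}{32}\|\xi|_S\|_2^2\le\|\Psi(\xi\chi_S)\|_2^2\le2\|\xi|_{S^c}\|_2^2+2\kappa^D\Delta^2.\qquad\square$$

**Proof of Lemma 3.** Take the permutations from Lemma 9. For $S\subset G$, write

$$\mathcal F(S)=\|\mu|_{G\setminus S}\|_2^2+m\Delta^2.$$

Suppose $\#S\le\nu^{1-\varepsilon}$. Call a vertex *crowded* if it meets more than $D/4$ edges of $S$. There are at most $8\,\#S/D$ crowded vertices. Let $S'$ consist of the edges of $S$ with both endpoints crowded. By Lemma 9,

$$\#S'\le\frac{8C_0}{D}\,\#S\le A^{-1/\varepsilon}\,\#S.$$

The edges at any vertex form a copy of $[\kappa]^D$, whose axis-parallel lines are lines of $G$. Apply Lemma 10 at each uncrowded vertex, and sum. Every edge of $S\setminus S'$ is counted at least once on the left, and every edge outside $S$ is counted at most twice on the right. There are $2m/\kappa^D$ vertices. Thus

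$$\|\mu|_{S\setminus S'}\|_2^2\le\frac{128}{\eta}\,\mathcal F(S),$$

which gives $\mathcal F(S')\le A\,\mathcal F(S)$.

Iterate the passage from $S$ to $S'$. After $j=\lfloor\varepsilon\log m/\log A\rfloor+1$ steps, the set is empty. Hence

$$\|\mu\|_2^2\le\mathcal F(\emptyset)\le A^j\mathcal F(S)\le Am^\varepsilon\mathcal F(S).\qquad\square$$

## References

[1] J. Ankenman, W. Leeb, Mixed Hölder matrix discovery via wavelet shrinkage and Calderón–Zygmund decompositions, Appl. Comput. Harmon. Anal. (2017), doi:10.1016/j.acha.2017.01.003.

[2] M. Gavish, R.R. Coifman, Sampling, denoising and compression of matrices by coherent matrix organization, Appl. Comput. Harmon. Anal. 33 (2012) 354–369.

[3] C. Fefferman, $C^m$ extension by linear operators, Ann. of Math. 166 (2007) 779–835.

[4] C. Fefferman, A. Israel, G.K. Luli, Sobolev extension by linear operators, J. Amer. Math. Soc. 27 (2014) 69–145.

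[5] D. Yang, W. Yuan, Y. Zhao, Planar Sobolev extension and trace, arXiv:2612.16956.

[6] A.Y. Chikalov, On the linearity of extension operators for traces of Besov spaces on metric measure spaces: the limiting case, arXiv:2607.11604.

[7] D.R. Lewis, Finite dimensional subspaces of $L_p$, Studia Math. 63 (1978) 207–212.

[8] B.S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977) 334–351.

[9] V. Guruswami, J.R. Lee, A. Razborov, Almost Euclidean subspaces of $\ell_1^N$ via expander codes, Combinatorica 30 (2010) 47–68; arXiv:0709.0887.

[10] V. Guruswami, J.R. Lee, A. Wigderson, Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals, in: Proceedings of APPROX–RANDOM, 2008.

[11] R.M. Tanner, A recursive approach to low complexity codes, IEEE Trans. Inform. Theory 27 (1981) 533–547.

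[12] J. Lindenstrauss, On nonlinear projections in Banach spaces, Michigan Math. J. 11 (1964) 263–287.

[13] G. Goranci, M. Henzinger, H. Räcke, S. Sachdeva, A.R. Sricharan, Electrical flows for polylogarithmic competitive oblivious routing, arXiv:2303.02491.

[14] A. Schild, S. Rao, N. Srivastava, Localization of electrical flows, in: Proceedings of the ACM–SIAM Symposium on Discrete Algorithms, 2018.

[15] A. Benedek, R. Panzone, The spaces $L^P$, with mixed norm, Duke Math. J. 28 (1961) 301–324.

[16] A. George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973) 345–363.
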